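\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage{algorithmic}
\usepackage[boxed]{algorithm}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Oracle}{\mathrm{Oracle}}

\title{Corruption-Robust Combinatorial Bandits with Any Approximation Oracle\\
and Their Extension to Adversarial Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial multi-armed bandits in which the offline problem is
accessible through a black-box $\alpha$-approximation oracle and an adversary
corrupts the feedback by an unknown total amount $C$. Earlier general algorithms
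handle one of these difficulties or the other. For monotone, smooth and possibly
nonlinear rewards with probabilistically triggered arms, we give an
oracle-efficient algorithm whose $\alpha$-regret in $T$ rounds is
$\tilde O(\min\{B^2mK/\Delta_{\min},\,B\sqrt{mKT}\}+BKC)$. Here $m$ is the number
of base arms, $K$ bounds the number that one action can trigger, $B$ is the
smoothness constant and $\Delta_{\min}$ is the smallest gap. The adversary may
change the outcomes and also which arms are triggered. Each term is optimal up to
logarithmic factors for $\alpha=1$. For linear rewards, we give one algorithm that
has polylogarithmic $\alpha$-regret on stochastic outcomes, loses an additional
$\tilde O(KC)$ under corruption, and has $\alpha$-regret $\tilde O(\sqrt{mKT})$ on
adversarial outcomes. Both algorithms keep their confidence bounds accurate by
replaying their own past actions at random times.
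\end{abstract}

\paragraph{keywords:} combinatorial multi-armed bandit, approximation oracle,
adversarial corruption, best of both worlds, social influence maximization.

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB) problem, a learner repeatedly chooses
an action, called a \emph{super arm}, and observes the outcomes of the \emph{base
arms} that it triggers. Finding the best super arm is often NP-hard even when the
mean outcomes are known. \citet{CWYW16} showed that an approximation algorithm is
nevertheless enough for learning. Their CUCB algorithm hands a vector of upper
confidence bounds to an $\alpha$-approximation oracle. If the reward is monotone in
the means, the optimistic value of the answer is at least $\alpha$ times the true
optimum, however the oracle works. Any shortfall is due to arms that the answer
itself can trigger, and it can be charged to their sample counts.

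This argument needs the confidence bounds to be correct, and in applications they
may not be. Consider a viral marketing campaign in which fake accounts are active
for a few days. They can block some cascades and fabricate others. If they make an
important edge look weak when it is first tried, an optimistic learner may not try
it again for a very long time. Click fraud has the same effect in advertising. One
would like the damage to be proportional to the amount $C$ of corruption, without
knowing $C$, and one would like to keep logarithmic regret when $C=0$.

Such guarantees are known for linear rewards when the offline problem can be solved
exactly. To our knowledge, it has remained open whether they can be obtained from
an approximation oracle. There are three obstacles. First, robust algorithms
usually explore an arm at a rate set by its gap from the optimum, and an
approximation oracle does not reveal such gaps. Second, the $\alpha$-regret of a
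round can be negative, and many super arms of different values meet the benchmark.
This defeats analyses based on convergence to a unique optimum. It also defeats
tests that reject a learner for earning less than another. Third, when triggering
is probabilistic, a few corrupted rounds can supply most of the observations of a
rarely triggered arm.

The obvious remedy is to widen the confidence interval of an arm with $N$
observations by $\theta/N$. With $m$ base arms and smoothness constant $B$, this
adds $\tilde O(Bm\theta)$ to the regret bound even if there is no corruption, and
it guarantees nothing when $C>\theta$.

We keep the argument of \citet{CWYW16} and change the data to which it is applied.
Every super arm that the learner chooses is later \emph{replayed} at random times,
about once at each time scale, and estimates use only the latest completed replays.
An estimate of age $a$ then rests on rounds hidden in a window of length comparable
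to $a$, so the adversary has to keep paying to keep it wrong. Replays need no
knowledge of gaps. They multiply the regret by only a logarithmic factor, because
they repeat actions that have already been charged for. To handle the third
obstacle, we let a replay count only for the arms that the original play triggered.

Our results are as follows. Let $K$ bound the number of arms that a super arm can
trigger.
(a) For general monotone rewards and triggered arms, we match the best stochastic
bounds in terms of $B,m,K$ and the smallest gap, up to logarithmic factors and an
additive $\tilde O(BKC)$ (Theorem~\ref{thm:main}). As far as we know, the
coefficient $BK$ is new for triggered arms even with an exact oracle.
(b) For linear rewards, we obtain stochastic, corrupted and adversarial guarantees
simultaneously from any approximation oracle (Theorem~\ref{thm:three}).
(c) We apply these results to influence maximization, probabilistic maximum
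coverage and NP-hard packing problems.
No result requires a unique optimal super arm.

\paragraph{Related work.}
The framework is that of \citet{CWYW16}. We use the smoothness condition of
\citet{WC17}, which removes the dependence on the smallest triggering probability.
\citet{KWAS15} proved tight stochastic bounds for linear rewards.

\citet{LMP18} introduced the corruption model for classical bandits. \citet{GKT19}
made the dependence on $C$ additive by using fresh randomized samples in each
epoch, an idea that our replays build on. The closest work to ours is that of
\citet{XL21}, who study both corruptions and approximation oracles for linear
rewards, as two separate problems. Their robust algorithm uses exact optimization,
and their algorithm for approximation oracles assumes uncorrupted outcomes.
\citet{WDZ22} convert learners that know $C$ into learners that do not, for the
exact benchmark. Applied to CUCB with widened intervals, their reduction inherits
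the coefficient $Bm$. Its logarithmic version needs a unique best policy and a
learner that can exclude one policy.

\citet{ZLW19} and \citet{Ito21} obtain simultaneous stochastic and adversarial
bounds for linear semi-bandits by solving convex programs over the hull of the
super arms. The recent algorithm of \citet{HCV26} also concerns the exact
benchmark. Black-box approximation oracles in adversarial problems were studied by
\citet{KKL09}, \citet{Gar17} and \citet{HHLL18}. They obtain $\alpha$-regret
$O(\sqrt T)$ with full information and $O(T^{2/3})$ with bandit feedback, with no
logarithmic guarantee on stochastic inputs. For submodular rewards, the greedy
algorithm in particular can be made online \citep{SG08}.

We borrow several other techniques. Sorting rounds into levels by confidence width
is due to \citet{Auer02}. Replays have been used to detect change in nonstationary
bandits \citep{CLLW19}. Testing a stochastic model and switching to an adversarial
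algorithm is due to \citet{BS12}; see also \citet{AC16}.

\paragraph{Paper organization.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} gives the
algorithms, the theorems and their proofs. Section~\ref{sec:app} treats
applications, and Section~\ref{sec:conc} lists the remaining questions.

\section{CMAB Framework with Corruptions}\label{sec:model}

There are $m$ base arms, a finite set $\calS$ of super arms and a known horizon
$T\ge2$. Each $S\in\calS$ has a set $\tilde S\subseteq[m]$ of at most $K\le m$ arms
that it could trigger, with or without corruption. Playing $S$ reveals a triggered
set $\tau\subseteq\tilde S$ and an outcome $X_i\in[0,1]$ for every $i\in\tau$.
Without corruption, this feedback has a fixed law that satisfies
\[
\Pr[i\in\tau]=p_i^S,\qquad \E\big[(X_i-\mu_i)\,\I\{i\in\tau\}\big]=0 .
\]
The vector $\mu\in[0,1]^m$ and the probabilities $p_i^S$ are unknown. Different
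arms may be dependent. We write $r_u(S)$ for the expected reward of $S$ when the
mean vector is $u\in[0,1]^m$, and $\opt_u=\max_S r_u(S)$. The learner knows $K$ and
the constant $B$ below, and it can evaluate $r_u(S)$ for given $u$ and $S$.

\begin{definition}[Assumptions on the reward]\label{def:reward}
For all $S$ and $u$ we have $0\le r_u(S)\le BK$, and:
\begin{itemize}
\item \textbf{Monotonicity.} $r_u(S)$ is nondecreasing in every coordinate of $u$.
\item \textbf{Smoothness} \citep{WC17}\textbf{.}
$|r_u(S)-r_\mu(S)|\le B\sum_i p_i^S\,|u_i-\mu_i|$.
\end{itemize}
\end{definition}

\begin{definition}[Approximation oracle]
Let $\alpha,\beta\in(0,1]$. On input $u$, an $(\alpha,\beta)$-approximation oracle
returns a super arm $S$ that satisfies $r_u(S)\ge\alpha\,\opt_u$ with probability
at least $\beta$.
\end{definition}

We repeat the $l$-th call $\lceil\beta^{-1}\ln(2l^2T^2)\rceil$ times and keep the
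best answer, denoted $\Oracle(u)$. All calls then succeed with probability at least
$1-T^{-2}$. In the analysis we replace any failed answer by an optimal super arm,
which changes the regret by $O(BK/T)$. We may therefore assume that the oracle
never fails.

\begin{definition}[Corruption]
Before round $t$, an adversary chooses a feedback law $\Pr_{t,S}$ for every $S$. It
knows the whole past, but not the learner's random choices in round $t$. The
corruption of the round is
\[
c_t=\max_{S,i}\ \max\Big\{\big|{\textstyle\Pr_{t,S}}[i\in\tau]-p_i^S\big|,\
\big|\E_{t,S}[(X_i-\mu_i)\I\{i\in\tau\}]\big|\Big\},
\]
and the total corruption is $C=\E\sum_{t\le T}c_t$. The learner does not know $C$.
\end{definition}

The number $c_t$ is at most the largest total variation distance between a
corrupted law and the corresponding clean law. In particular, $C$ is at most the
expected number of rounds in which the adversary intervenes.

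\begin{definition}[Regret and gaps]
Let $\pi_t$ be the super arm played in round $t$. The $\alpha$-regret is
\[
\Reg(T)=T\alpha\,\opt_\mu-\E\sum_{t\le T}r_\mu(\pi_t).
\]
The gap of $S$ is $\Delta_S=(\alpha\,\opt_\mu-r_\mu(S))^+$. We let $\Delta^i_{\min}$
be the smallest positive gap among the super arms with $i\in\tilde S$, or $\infty$
if there is none, and $\Delta_{\min}=\min_i\Delta^i_{\min}$.
\end{definition}

In the \emph{linear setting}, super arms are sets of at most $K$ base arms,
$\tau=\tilde S=S$, $B=1$ and $r_u(S)=u(S):=\sum_{i\in S}u_i$. By scaling, the oracle
accepts every nonnegative vector. The adversary chooses the law of an outcome
vector $X_t\in[0,1]^m$, with mean $\mu_t$, which is drawn independently of the
learner's random choices in round $t$. In this setting we take
$c_t=\|\mu_t-\mu\|_\infty$. We also use a regret that does not refer to $\mu$:
\[
\Reg^{\rm adv}(T)=\max_{S\in\calS}\ \E\sum_{t\le T}
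\big(\alpha\,\mu_t(S)-\mu_t(\pi_t)\big).
\]
The two regrets differ by at most $2KC$. Throughout, $\iota=8\ln(2mT)$, and
$O(\cdot)$ hides only absolute constants.

\section{Replay Algorithms for CMAB}\label{sec:alg}

We group rounds into \emph{steps}. Step $s$ consists of some replays followed by
one \emph{original play} of a newly chosen super arm $S_s$. A \emph{block} is a set
of steps $(a,a+\ell]$, where $\ell$ is a power of two and $a\ge0$ is a multiple of
$\ell$. Its \emph{window} is $(a+\ell,a+2\ell]$. Algorithm~\ref{alg:replay} replays
each block during its window.

\begin{algorithm}[ht]
\caption{The replay schedule.}\label{alg:replay}
\begin{algorithmic}[1]
\FOR{$s=1,2,\dots$, until $T$ rounds have been played}
\FOR{each block $J$ whose window contains $s$}
\STATE Draw a fresh uniform $j\in J$ and play $S_j$ for one round. This is a
\emph{replay} of $j$ for $J$.
\ENDFOR
\STATE Choose $S_s$ and play it for one round. Let $\tau_s$ be the triggered set.
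\ENDFOR
\end{algorithmic}
\end{algorithm}

A block $(a,a+\ell]$ is \emph{ripe} at step $s$ if $a+2\ell\le s$, so that all its
replays precede the choice of $S_s$. Every singleton $\{j\}$ with $j<s$ is ripe.
Hence the maximal ripe blocks partition $\{1,\dots,s-1\}$. We call the replays for
these blocks \emph{current}.

\begin{definition}[Statistics of a list]\label{def:stats}
Fix a step $s$, a set $\Psi$ of earlier steps and an arm $i$. A step $j$ is
\emph{marked} if $j\in\Psi$ and $i\in\tau_j$. Let $A_i$ be the number of marked
steps. Let $N_i$ be the number of current replays of marked steps in which $i$ was
triggered, and let $Y_i$ be the sum of the outcomes of $i$ in those replays. Put
$\hat\mu_i=Y_i/(N_i+\iota)$.
\end{definition}

Algorithm~\ref{alg:layer} chooses $S_s$. It keeps a list $\Psi_k$ of steps,
initially empty, for each \emph{level} $k=1,\dots,k^*$, where
$k^*=\lceil\log_2T\rceil$. Level $k$ is designed to tolerate corruption at rate
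about $\varepsilon_k$. For $k\ge0$ we set
\[
\varepsilon_k=2^{-k},\qquad h_k=400\,BK\sqrt\iota\,\varepsilon_k,\qquad
n_k=\Big\lceil\frac{m\iota}{K\varepsilon_k^2}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{Layered CUCB: the choice of $S_s$ in Algorithm~\ref{alg:replay}.}
\label{alg:layer}
\begin{algorithmic}[1]
\STATE For all $k$ and $i$, compute the statistics of $\Psi_k$, and let
$[L^k_i,U^k_i]$ be the part of $[0,1]$ within distance
$8\sqrt{\iota/(N_i+\iota)}+\varepsilon_kA_i/(N_i+\iota)$ of $\hat\mu_i$.
\STATE For all $k$, let $\bar U^k=\min_{l\le k}U^l$ coordinatewise, and
$O_k=\Oracle(\bar U^k)$. Put $\calC_1=\{O_1,\dots,O_{k^*}\}$.
\FOR{$k=1,\dots,k^*$}
\STATE Let $S\in\calC_k$ maximize the \emph{width}
$w^k(S)=r_{U^k}(S)-r_{L^k}(S)$.
\IF{$w^k(S)>h_k$ or $k=k^*$}
\STATE Give step $s$ level $k$ and add it to $\Psi_k$. If now $|\Psi_k|=n_k$, empty
$\Psi_k$. \textbf{Return} $S_s=S$.
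\ENDIF
\STATE $\calC_{k+1}=\{S\in\calC_k:\ r_{U^k}(S)\ge\max_{S'\in\calC_k}r_{L^k}(S')\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By monotonicity, the sets $\calC_k$ are never empty. A step makes $k^*$ calls to
$\Oracle$, and the remaining work is polynomial in $m$ and $T$.

\begin{theorem}\label{thm:main}
For every approximation oracle and every adversary, Algorithm~\ref{alg:replay} with
the choices of Algorithm~\ref{alg:layer} has
\[
\Reg(T)=O\left(\min\left\{\frac{B^2mK\iota^3}{\Delta_{\min}},\
B\sqrt{mKT\iota^3}\right\}+BK\iota^{5/2}\,C\right).
\]
\end{theorem}

In the linear setting we need no levels. We add \emph{audits}, which check that the
vectors given to the oracle have been optimistic on average. Let
$\Lambda=\sqrt{mT\iota/K}$.

\begin{algorithm}[ht]
\caption{Audited CUCB for the linear setting.}\label{alg:audit}
\begin{algorithmic}[1]
\STATE In step $s$ of Algorithm~\ref{alg:replay}, use the statistics of
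$\Psi=\{1,\dots,s-1\}$. Set $\rho_{s,i}=\sqrt{\iota/(A_i+\iota)}$,
$u_{s,i}=\hat\mu_i+40\rho_{s,i}$ and $S_s=\Oracle(u_s)$.
\FOR{rounds $t=1,\dots,T$}
\STATE Select at most one completed step $j$, each with probability $1/(2t)$. If one
is selected, play $S_j$ as an \emph{audit}. Otherwise play the next round of
Algorithm~\ref{alg:replay}. Let $j(t)$ be the step whose super arm is played.
\STATE Let $a_{t,i}$ count the steps $j$ completed before round $t$ with $i\in S_j$.
Put $b_{t,i}=\sqrt{\iota/(a_{t,i}+\iota)}$.
\STATE If $a_{t,i}<\iota$, put $\xi_{t,i}=1$. Otherwise put
$\xi_{t,i}=(2t/a_{t,i})\,X_{t,i}\,\I\{t\text{ is an audit},\ i\in\pi_t\}$.
\STATE Switch permanently to the algorithm of Lemma~\ref{lem:fallback} unless both
tests hold:
\begin{align}
\textstyle\sum_{t'\le t}\big(\xi_{t',i}+10\,b_{t',i}-u_{j(t'),i}\big)&\le\Lambda
\quad\text{for all }i,\label{eq:T1}\\
\textstyle\sum_{t'\le t}\sum_{i\in\pi_{t'}}
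\big(u_{j(t'),i}-58\rho_{j(t'),i}-X_{t',i}\big)&\le2K\Lambda.\label{eq:T2}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:three}
In the linear setting, Algorithm~\ref{alg:audit} uses $\mathrm{poly}(m,T)$
operations and calls to $\Oracle$. Against every adversary it has
$\Reg^{\rm adv}(T)=O(\sqrt{mKT\iota^3})$. At the same time, for every
$\mu\in[0,1]^m$, with the gaps and $C$ defined from $\mu$,
\[
\Reg^{\rm adv}(T)=O\left(\sum_{i\in[m]}\frac{K\iota^2}{\Delta^i_{\min}}
+K\iota^2(C+1)\right).
\]
\end{theorem}

\subsection{Proof of the Theorems}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We begin with two lemmas about the replay schedule. Both also hold for
Algorithm~\ref{alg:audit} up to its switch. The first says that replays are cheap.
As in that algorithm, $j(t)$ denotes the step whose super arm is played in round
$t$. Sums over steps run over the steps whose original play takes place.

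\begin{lemma}[Cost of replays]\label{lem:cost}
If $\phi_s\ge0$ is determined by the end of step $s$, then
$\E\sum_t\phi_{j(t)}\le\iota\,\E\sum_s\phi_s$.
\end{lemma}
\begin{proof}
A block $J$ has at most $|J|$ replays, and each has conditional expectation
$|J|^{-1}\sum_{j\in J}\phi_j$. A step lies in at most $1+\log_2T$ blocks that are
replayed. The audit in round $t$ contributes at most $\frac1{2t}\E\sum_s\phi_s$.
Including the original plays, the total factor is at most
$2+\log_2T+(1+\ln T)/2\le\iota$.
\end{proof}

The second lemma says that the statistics forget old corruption.

\begin{definition}[Recent corruption]
Let $d_s$ be the largest $c_t$ among the rounds of step $s$, and let
$M_s=\sum_{j\le s}d_j/(s-j+1)$.
\end{definition}

Clearly
\begin{equation}\label{eq:M}
d_s\le M_s,\qquad\sum_sM_s\le(1+\ln T)\sum_sd_s\le\iota\sum_tc_t .
\end{equation}

\begin{fact}[Freedman's inequality, in the form of \citealp{BLLRS11}]
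\label{fact:freedman}
Let $Z_1,\dots,Z_n$ be martingale differences with $Z_l\le R$, let $W$ be the sum of
their conditional variances, and fix $\lambda\in(0,1/R]$. With probability at least
$1-e^{-\iota}$, we have $\sum_lZ_l\le\lambda W+\iota/\lambda$.
\end{fact}

Suppose that $N$ is a sum of adapted $[0,1]$-valued variables whose conditional
means sum to $V$. Taking $\lambda=1/2$ and $\lambda=1$ shows that each of
\begin{equation}\label{eq:mult}
V\le2N+4\iota,\qquad N\le2V+\iota
\end{equation}
holds with probability at least $1-e^{-\iota}$.

\begin{lemma}[Accuracy of the statistics]\label{lem:nice}
Put $q_{j,i}=(p_i^{S_j}-d_j)^+$. With probability at least $1-T^{-2}$, the following
hold for every step $s$, every list $\Psi$ used in it and every arm $i$, where
$Q_i=\sum_{j\text{ marked}}p_i^{S_j}$:
\begin{gather}
|\hat\mu_i-\mu_i|\le8\sqrt{\frac{\iota}{N_i+\iota}}+\frac{3M_sA_i}{N_i+\iota},
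\label{eq:a}\\
Q_i\le2N_i+4\iota+3M_sA_i,\label{eq:b}\\
\sum_{j\in\Psi}q_{j,i}^2\le2Q_i+4\iota,\qquad
A_i\le2\sum_{j\in\Psi}q_{j,i}+4\sum_{j\in\Psi:\,i\in\tilde S_j}d_j+\iota.
\label{eq:c}
\end{gather}
In the linear setting we also have $A_i\le2N_i+4\iota$.
\end{lemma}
\begin{proof}
Every list has the form $\{j:\ s_0<j<s,\ j\text{ has level }k\}$. For
Algorithm~\ref{alg:audit}, take $s_0=0$ and give all steps level $1$. Fix
$(s,s_0,k,i)$ and drop the index $i$. The maximal ripe blocks depend only on $s$.
Whether a step is marked is determined before any of its replays. Rounds that do
not take place contribute zero to all martingales below.

Let $J=(a,a+\ell]$ be a maximal ripe block. Its parent is not ripe, so $a>s-4\ell$.
Every step $j$ in its window therefore has $s-j+1\le3\ell$, which gives
\begin{equation}\label{eq:window}
\frac1\ell\sum_{j\text{ in the window of }J}d_j\le3M_s .
\end{equation}
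Let $A_J$ and $Q_J$ be the contributions of $J$ to $A$ and $Q$. Consider a replay
for $J$ made in step $j$. Let $I$ indicate that it draws a marked step and triggers
$i$. The draw is uniform given the past and the adversary's choice, so
conditionally on these,
\[
\E[I]\ge\frac{Q_J-A_Jd_j}{\ell},\qquad
\big|\E[(X_i-\mu_i)I]\big|\le\frac{A_Jd_j}{\ell}.
\]
Let $V$ be the sum of the conditional means of $I$ over all current replays. By
\eqref{eq:window}, $V\ge Q-3M_sA$, and in the linear setting $V=A$. By
\eqref{eq:mult}, $V\le2N+4\iota$. This proves \eqref{eq:b} and the last claim.

The variables $(X_i-\mu_i)I$ sum to $Y-\mu_iN$ and lie in an interval of length one.
Their conditional variances sum to at most $V\le T$. By \eqref{eq:window}, their
conditional means sum to at most $3M_sA$ in absolute value. Apply
Fact~\ref{fact:freedman} with both signs and all
$\lambda\in\{2^{-l}:0\le l\le k^*\}$. The best such $\lambda$ gives
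\[
|Y-\mu_iN|\le3M_sA+3\sqrt{\iota(V+\iota)}\le3M_sA+7\sqrt{\iota(N+\iota)} .
\]
Since $\mu_i\iota\le\sqrt{\iota(N+\iota)}$, this proves \eqref{eq:a}.

For \eqref{eq:c} we use the original plays. Let $p_j'$ be the conditional
probability that $i\in\tau_j$, given $S_j$, its level and the adversary's choice. It
is zero if $i\notin\tilde S_j$, and otherwise $q_j\le p_j'\le q_j+2d_j$. The terms of
$Q$ have conditional means $p_i^{S_j}p'_j\ge q_j^2$, and those of $A$ have
conditional means $p_j'$. Now apply \eqref{eq:mult}.

We have used at most $5mT^4$ inequalities, each of which fails with probability at
most $e^{-\iota}=(2mT)^{-8}$.
\end{proof}

We call a run \emph{nice} if the conclusions of Lemma~\ref{lem:nice} hold. In a nice
run, \eqref{eq:a} gives
\begin{equation}\label{eq:valid}
3M_s\le\varepsilon_k\quad\Longrightarrow\quad L^k\le\mu\le U^k\ \text{ at step }s.
\end{equation}
The finer levels may be wrong, and the learner does not know which they are. The
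next lemma shows that the correct coarse levels limit the harm. This is where we use
the monotonicity argument of \citet{CWYW16}.

\begin{lemma}[Gap of a step]\label{lem:gap}
In a nice run, a step $s$ of level $k$ has
$\Delta_{S_s}\le\max\{6h_k,\,18h_0M_s\}$.
\end{lemma}
\begin{proof}
Let $l$ be the largest integer in $[1,k-1]$ with $3M_s\le\varepsilon_l$, or $l=0$ if
there is none. Either $l=k-1$ or $\varepsilon_{l+1}<3M_s$, so
$\varepsilon_l\le\max\{2\varepsilon_k,6M_s\}$. It suffices to prove
$\Delta_{S_s}\le3h_l$. For $l=0$ this holds because gaps are at most $BK$.

Let $l\ge1$. By \eqref{eq:valid}, the intervals of levels $1,\dots,l$ contain $\mu$.
Since $l<k$, every member of $\calC_l$ has $w^l\le h_l$. Let $S^\circ$ maximize
$r_\mu$ over $\calC_1$, and put $v=r_\mu(S^\circ)$. By monotonicity, none of these
levels removes $S^\circ$. As $S_s\in\calC_{l+1}$,
\[
r_\mu(S_s)\ge r_{U^l}(S_s)-h_l\ge r_{L^l}(S^\circ)-h_l\ge v-2h_l .
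\]
Also $\bar U^l\ge\mu$, so
$\alpha\,\opt_\mu\le\alpha\,\opt_{\bar U^l}\le r_{\bar U^l}(O_l)$. If
$O_l\in\calC_l$, the last quantity is at most $r_{U^l}(O_l)\le v+h_l$. Otherwise
$O_l$ was removed at a level $l'<l$, and that quantity is at most
$r_{U^{l'}}(O_l)<\max_{S\in\calC_{l'}}r_{L^{l'}}(S)\le v$. In both cases
$\alpha\,\opt_\mu\le v+h_l$.
\end{proof}

It remains to count the steps of each level. The times at which $\Psi_k$ is emptied
divide the steps of level $k$ into \emph{phases}. All but possibly the last are
\emph{full}, meaning that they have $n_k$ steps. Level $k^*$ has no full phase,
because $n_{k^*}>T$. We show that only corruption can fill a list.

\begin{lemma}[Full phases]\label{lem:phase}
In a nice run, every full phase $\Phi$ of level $k$ satisfies
$\sum_{s\in\Phi}M_s>\varepsilon_kn_k/6$.
\end{lemma}
\begin{proof}
Write $\varepsilon=\varepsilon_k$ and $n=n_k$, and suppose that
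$\sum_{s\in\Phi}M_s\le\varepsilon n/6$. Call $s\in\Phi$ \emph{calm} if
$3M_s\le\varepsilon$. At least $n/2$ steps are calm, and each has $w^k(S_s)>h_k$. We
show that their widths sum to less than $nh_k/2$, which is a contradiction.

Let $\nu_i$ be the number of steps $s\in\Phi$ with $i\in\tilde S_s$, and let $F_i$ be
the sum of $d_s$ over those steps. By \eqref{eq:M} and the choice of $n$,
\begin{equation}\label{eq:sums}
\sum_i\nu_i\le Kn,\qquad\sum_iF_i\le\varepsilon Kn,\qquad m\iota\le\varepsilon^2Kn .
\end{equation}
Fix a calm step $s$ and an arm $i$. At this step $\Psi_k=\{j\in\Phi:j<s\}$. Put
$H=H_{s,i}=\iota+\sum_{j\in\Psi_k}q_{j,i}^2$. By \eqref{eq:b} and \eqref{eq:c},
$H\le13(N_i+\iota)+2\varepsilon A_i$. We claim that
\[
U_i^k-L_i^k\le62\sqrt{\iota/H}+\min\{1,\,30\varepsilon A_i/H\}.
\]
If $\varepsilon A_i\le N_i+\iota$, then $N_i+\iota\ge H/15$, and the claim follows
from the definition of the interval. Otherwise $H<15\varepsilon A_i$, and the
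minimum equals one.

Next substitute the bound \eqref{eq:c} on $A_i$. Use
$\sum_{j\in\Psi_k}q_{j,i}\le\sqrt{\nu_iH}$, $\varepsilon\iota/H\le\sqrt{\iota/H}$
and $\min\{1,x\}\le\sqrt x$ to get
\begin{equation}\label{eq:width}
U_i^k-L_i^k\le
\frac{92\sqrt\iota+60\varepsilon\sqrt{\nu_i}+11\sqrt{\varepsilon F_i}}{\sqrt H}
\le111\sqrt{\frac{\iota+\varepsilon^2\nu_i+\varepsilon F_i}{H_{s,i}}}.
\end{equation}
Since $x\le2\ln(1+x)$ on $[0,1]$, we have
$\sum_{s\in\Phi}q_{s,i}^2/H_{s,i}\le2\ln(1+T)\le\iota$. At most $\nu_i$ terms are
nonzero, so $\sum_{s\in\Phi}q_{s,i}/\sqrt{H_{s,i}}\le\sqrt{\iota\nu_i}$.

At a calm step, \eqref{eq:valid} and smoothness give
\[
w^k(S_s)\le B\sum_ip_i^{S_s}(U_i^k-L_i^k)
\le B\sum_{i\in\tilde S_s}\big(q_{s,i}(U_i^k-L_i^k)+d_s\big).
\]
We sum over the calm steps and apply \eqref{eq:width}, the Cauchy--Schwarz
inequality and \eqref{eq:sums}:
\begin{align*}
\sum_{s\text{ calm}}w^k(S_s)
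&\le111B\sum_i\sqrt{\iota\nu_i}\sqrt{\iota+\varepsilon^2\nu_i+\varepsilon F_i}
+B\sum_iF_i\\
&\le111B\sqrt{\iota Kn}\sqrt{3\varepsilon^2Kn}+B\varepsilon Kn
\ \le\ 194\,BK\sqrt\iota\,\varepsilon n\ <\ nh_k/2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\gamma>0$ and put $\phi_s=\Delta_{S_s}\I\{\Delta_{S_s}\ge\gamma\}$. In a nice
run, Lemma~\ref{lem:gap} shows that a step of level $k$ has
$\phi_s\le18h_0M_s+6h_k\I\{6h_k\ge\gamma\}$. By Lemma~\ref{lem:phase}, the second
term sums over a full phase $\Phi$ to at most $36h_0\sum_{s\in\Phi}M_s$. Each level
has at most one other phase, and these phases contribute at most
\[
\sum_{k:\,6h_k\ge\gamma}6h_kn_k
\le\sum_{k:\,6h_k\ge\gamma}\frac{12h_0^2m\iota}{Kh_k}
\le\frac{144h_0^2m\iota}{K\gamma}.
\]
Runs that are not nice contribute at most $BK/T$ in expectation. With \eqref{eq:M}
we obtain
\[
\E\sum_s\phi_s=O\big(B^2mK\iota^2/\gamma+BK\iota^{3/2}C+BK/T\big).
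\]
By Lemma~\ref{lem:cost}, the rounds whose gap is at least $\gamma$ cost at most
$\iota$ times this amount. The other rounds cost at most $T\gamma$, and they cost
nothing if $\gamma=\Delta_{\min}$. Take $\gamma=\Delta_{\min}$ or
$\gamma=B\sqrt{mK\iota^3/T}$. The term $BK\iota/T$ is absorbed, because
$\Delta_{\min}\le BK$ whenever some gap is positive, and otherwise $\Reg(T)\le0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:three}}

We first describe the algorithm used after the switch. It combines mirror descent
for semi-bandits \citep{ABL14} with the method of projection and decomposition
\citep{CV02,KKL09,Gar17,HHLL18}. We include a proof because we have not found this
combination stated.

\begin{lemma}[Fallback]\label{lem:fallback}
In the linear setting, there is an algorithm using $\mathrm{poly}(m,T)$ operations
and oracle calls that has $\Reg^{\rm adv}=O(K\Lambda)$ over any number of rounds up
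to $T$.
\end{lemma}
\begin{proof}
Let $\eta=\sqrt{K\iota/(mT)}$. If $\eta>1$, then $T\le\Lambda$ and the claim is
trivial. Otherwise maintain $y\in(0,6]^m$, initially $y_i=1/m$. For a comparator
$S^*$, put $z=\alpha\one_{S^*}$ and
$D(y)=\sum_i\big(z_i\ln(z_i/y_i)-z_i+y_i\big)\ge0$. Initially $D\le K\ln m+1$.

In each round, start from $x=\one_{\Oracle(y)}$. While $v=(y-x)^+$ has a coordinate
larger than $1/(mT)$, let $S=\Oracle(v)$ and proceed as follows. Norms are Euclidean.
\begin{itemize}
\item If $v\cdot\one_S\ge v\cdot y-\|v\|^2/2$, replace $x$ by $x+\delta(\one_S-x)$,
where $\delta=\|v\|^2/(36m)\le1$. Since $v\cdot(y-x)=\|v\|^2$, we have
$v\cdot(\one_S-x)\ge\|v\|^2/2$. The new value of $\|v\|^2$ is at most
$\|v-\delta(\one_S-x)\|^2\le\|v\|^2-\|v\|^4/(72m)$.
\item Otherwise replace every $y_i$ by $y_ie^{-v_i/6}$. The oracle guarantees
$v\cdot z\le v\cdot\one_S<v\cdot y-\|v\|^2/2$, so $D$ changes by at most
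$v\cdot(z-y)/6+\sum_iy_iv_i^2/72\le0$. Each $v_i$ decreases by at least $v_i^2/12$.
\end{itemize}
In both cases $\|v\|^2$ decreases by an inverse polynomial amount, so the loop ends
after $\mathrm{poly}(m,T)$ iterations. Then $x$ is an explicit mixture of super arms,
and $y_i\le x_i+1/(mT)\le2$. Draw $\pi_t$ from this mixture, and set
\[
g_i=1-\frac{(1-X_{t,i})\,\I\{i\in\pi_t\}}{\max\{x_i,y_i\}}\le1,\qquad
y_i\leftarrow y_ie^{\eta g_i}\le6 .
\]
Conditionally on the past, and with $y$ denoting the vector before this update,
\[
\E g_i\ge\mu_{t,i},\qquad y_i\,\E g_i\le x_i\mu_{t,i}+(y_i-x_i)^+,\qquad
y_i\,\E g_i^2\le y_i+1\le3 .
\]
As $e^a\le1+a+a^2$ for $a\le1$, the update changes $D$ in expectation by at most
$\eta(x-z)\cdot\mu_t+\eta/T+3\eta^2m$. Summing over the rounds bounds the regret by
$(K\ln m+1)/\eta+3\eta mT+1=O(\sqrt{mKT\iota})$.
\end{proof}

A rarely played arm is rarely audited, so its estimates $\xi_{t,i}$ are noisy. The
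next lemma shows that this noise is always covered by the sum of the arm's confidence
radii.

\begin{lemma}[Accuracy of the audits]\label{lem:audit}
Let $R_{t,i}=\sum_{t'\le t}b_{t',i}$. Against any adversary, with probability at
least $1-T^{-2}$, every arm $i$ and every round $t$ up to the switch satisfy
\[
-10R_{t,i}\le\sum_{t'\le t}(\xi_{t',i}-\mu_{t',i})\le12R_{t,i}.
\]
\end{lemma}
\begin{proof}
Drop the index $i$. In a round with $a_t<\iota$ we have
$0\le\xi_t-\mu_t\le1\le2b_t$. In any other round, $i$ is audited with probability
$a_t/(2t)$, so $\xi_t$ has conditional mean $\mu_t$. Both $|\xi_t-\mu_t|$ and the
conditional variance of $\xi_t$ are then at most
\[
\frac{2t}{a_t}\le\frac{4tb_t^2}{\iota}\le\frac{4R_tb_t}{\iota}.
\]
The last inequality holds because $b_t$ is nonincreasing, so that $tb_t\le R_t$.

Fix a power of two $\bar R\in[1,2T]$, and keep only the rounds with $a_t\ge\iota$ and
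$R_t\le\bar R$. This condition is predictable. The increments are at most
$4\bar R/\iota$ in absolute value, and their conditional variances sum to at most
$4\bar R^2/\iota$. Fact~\ref{fact:freedman} with $\lambda=\iota/(4\bar R)$ bounds
their sum by $5\bar R$. Take a union bound over $i$, $t$, $\bar R$ and the sign.
Since $1\le R_t\le T$, we can then choose $R_t\le\bar R<2R_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\theta$ be the first round in which a test fails, or $T$ if there is none. It is
a stopping time.

\emph{Adversarial outcomes.} Fix $S\in\calS$, and suppose that the event of
Lemma~\ref{lem:audit} holds. Test \eqref{eq:T1} at round $\theta-1$ gives
$\sum_{t<\theta}\mu_{t,i}\le\sum_{t<\theta}u_{j(t),i}+\Lambda$ for every $i$. The
super arm $\pi_t$ was the oracle's answer to $u_{j(t)}$. Using this and then test
\eqref{eq:T2},
\[
\alpha\sum_{t<\theta}\mu_t(S)\le\sum_{t<\theta}u_{j(t)}(\pi_t)+K\Lambda
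\le\sum_{t<\theta}X_t(\pi_t)+58\sum_{t<\theta}\rho_{j(t)}(\pi_t)+3K\Lambda .
\]
If arm $i$ belongs to $\nu_i$ of the super arms $S_s$, then
$\sum_s\rho_s(S_s)\le\sum_i2\sqrt{\iota\nu_i}\le2\sqrt{mKT\iota}$. By
Lemma~\ref{lem:cost}, the middle term above has expectation $O(\sqrt{mKT\iota^3})$.
Round $\theta$ and the exceptional event add $O(K)$. Moreover,
$\E\sum_{t\le\theta}X_t(\pi_t)=\E\sum_{t\le\theta}\mu_t(\pi_t)$.
Lemma~\ref{lem:fallback}, applied conditionally on the first $\theta$ rounds, covers
the remaining rounds. This proves the first bound.

\emph{Corrupted outcomes, before the switch.} Fix $\mu$. In a nice run
$A_i+\iota\le5(N_i+\iota)$, so \eqref{eq:a} gives
$|\hat\mu_i-\mu_i|\le18\rho_{s,i}+15M_s$. Hence
\begin{equation}\label{eq:u}
\mu_i+22\rho_{s,i}-15M_s\le u_{s,i}\le\mu_i+58\rho_{s,i}+15M_s .
\end{equation}
It follows that
\[
\alpha\,\opt_\mu\le u_s(S_s)+15KM_s\le\mu(S_s)+58\rho_s(S_s)+30KM_s .
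\]
If $\Delta_{S_s}>60KM_s$, then $\Delta_{S_s}\le116\rho_s(S_s)$. The amortization of
\citet{WC17} then gives
\[
\Delta_{S_s}\le\sum_{i\in S_s}\Big(232\rho_{s,i}-\frac{\Delta_{S_s}}K\Big)
\le\sum_{i\in S_s}232\rho_{s,i}\,
\I\Big\{232\rho_{s,i}>\frac{\Delta^i_{\min}}K\Big\}.
\]
The indicator requires $A_i+\iota<\iota(232K/\Delta_{\min}^i)^2$, and $A_i$ grows by
one whenever $i\in S_s$. Arm $i$ is therefore charged $O(K\iota/\Delta^i_{\min})$ in
total. By \eqref{eq:M} and Lemma~\ref{lem:cost},
\[
\E\sum_{t\le\theta}\Delta_{\pi_t}
=O\Big(\sum_iK\iota^2/\Delta^i_{\min}+K\iota^2(C+1)\Big).
\]
Round $t$ contributes at most $\Delta_{\pi_t}+2Kc_t$ to $\Reg^{\rm adv}$, so the
first $\theta$ rounds obey the second bound.

\emph{Corrupted outcomes, after the switch.} Let
$Z=\sum_{t\le\theta}(c_t+15M_{j(t)})$. By \eqref{eq:M} and Lemma~\ref{lem:cost},
$\E Z=O(\iota^2C)$. Outside an event of probability $O(T^{-2})$, the run is nice, the
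conclusion of Lemma~\ref{lem:audit} holds, and by the Azuma--Hoeffding inequality
$\sum_{t'\le t}(\mu_{t'}-X_{t'})(\pi_{t'})\le K\sqrt{T\iota}\le K\Lambda$ for all
$t$. Note that $b_{t,i}\le\rho_{j(t),i}$. By \eqref{eq:u}, the left side of
\eqref{eq:T1} is then at most
\[
\sum_{t'\le t}\big(\mu_{t',i}+22b_{t',i}-u_{j(t'),i}\big)\le Z,
\]
and the left side of \eqref{eq:T2} is at most $KZ+K\Lambda$. So a switch with
$Z\le\Lambda$ has probability $O(T^{-2})$, and it costs $O(K/T)$ in expectation. By
Lemma~\ref{lem:fallback} and Markov's inequality, switches with $Z>\Lambda$ cost
$O(K\Lambda)\Pr[Z>\Lambda]=O(K\,\E Z)=O(K\iota^2C)$.
\end{proof}

\subsection{Discussions}

\paragraph{Tightness.}
Take $\alpha=1$, linear rewards and an integer $m/K\ge2$. Without corruption,
\citet{KWAS15} prove a minimax lower bound $\Omega(\min\{\sqrt{mKT},KT\})$ and, for
consistent algorithms, an asymptotic lower bound $\Omega(mK\ln T/\Delta_{\min})$.
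Scaling the rewards by $B$ gives the first two terms of Theorem~\ref{thm:main}, up to
logarithmic factors. For the last term, take two disjoint super arms of size $K$. One
of them, chosen at random, has all outcomes equal to $1$, and the other has all
outcomes equal to $0$. The adversary reports only zeros in the first $C\le T$ rounds.
With rewards scaled by $B$, every learner has $\Reg(T)\ge BKC/2$.

\paragraph{Comparison with exact optimization.}
When rewards are linear and exact optimization is available, the algorithms of
\citet{ZLW19} and \citet{Ito21} have fewer logarithmic factors than ours. If the
optimum is unique, the latter also bounds $\Reg^{\rm adv}$ with a square-root
dependence on $C$. Theorem~\ref{thm:three} does not recover these refinements. Its
advantage is that it applies when the required convex programs are intractable.

\section{Applications}\label{sec:app}

\subsection{Social influence maximization}

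In the independent cascade model on a graph $(V,E)$, the base arms are the edges and
the super arms are the seed sets of a given size. An edge is triggered when its tail
becomes active, which is independent of the edge's own outcome. The expected spread
is monotone, and \citet{WC17} show that it satisfies the smoothness condition with
$B=|V|$. We may take $K=m=|E|$. For every fixed $\epsilon>0$, the greedy algorithm is
an oracle with $\alpha=1-1/e-\epsilon$ \citep{KKT03}. With this or any other oracle,
Theorem~\ref{thm:main} gives
\[
\Reg(T)=\tilde O\Big(\min\big\{|V|^2|E|^2/\Delta_{\min},\ |V||E|\sqrt T\big\}
+|V||E|\,C\Big),
\]
even if $C$ entire cascades are fabricated.

Here $r_u(S)$ has to be estimated by simulation. Polynomially many simulations give
all the required values within $\zeta=BK/T$, except with probability $T^{-2}$. In
Algorithm~\ref{alg:layer}, add $\zeta$ to each estimate of $r_{U^k}$ and subtract
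$\zeta$ from each estimate of $r_{L^k}$. Widths grow by at most $4\zeta$, which is
covered by the slack between $194$ and $200$ in Lemma~\ref{lem:phase}. Choosing the
best of the oracle's answers loses at most $2\zeta\le h_l$, so $3h_l$ becomes $4h_l$
in Lemma~\ref{lem:gap}. The theorem is unchanged apart from its constant.

\subsection{Probabilistic maximum coverage}

An advertiser chooses a fixed number of pages in a bipartite graph of pages and
users. Each edge at a chosen page succeeds independently, and the reward is the
number of users with a successful edge. Definition~\ref{def:reward} holds with $B=1$,
with $m$ the number of edges and $K$ the largest number of edges at a feasible set of
pages. The greedy algorithm has $\alpha=1-1/e$. If click fraud affects $C$ rounds,
the regret is $\tilde O(\min\{mK/\Delta_{\min},\sqrt{mKT}\}+KC)$. The cost of a
fraudulent round thus depends only logarithmically on the size of the whole graph.

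\subsection{Packing problems with linear rewards}

Consider maximum-weight matching in a $d$-uniform hypergraph with $m$ edges, in which
a matching has at most $K$ edges. The problem is NP-hard for $d\ge3$, and the greedy
algorithm has $\alpha=1/d$. Theorem~\ref{thm:three} turns this, or any better
polynomial-time approximation algorithm, into a polynomial-time learner with the same
ratio. Its $\alpha$-regret is $\tilde O(\sqrt{mKT})$ for arbitrary weights, and
$\tilde O(\sum_iK/\Delta^i_{\min}+K(C+1))$ for corrupted stochastic weights.

\section{Conclusion}\label{sec:conc}

Optimism lets a learner use an approximation algorithm as a black box, and random
replays preserve this property under corruption. The resulting regret is additive in
the unknown corruption, including for nonlinear rewards and corrupted triggering. For
linear rewards, replays also give a test that protects against fully adversarial
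outcomes.

Several questions remain. Theorem~\ref{thm:main} depends on $\Delta_{\min}$, and we do
not know whether it holds with the individual gaps $\Delta^i_{\min}$. Its algorithm
evaluates the reward function, which CUCB does not need to do. It would also be
interesting to find the smallest powers of the logarithm in both theorems.

\end{document}
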